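# Repeated Revenue Management on Networks: The Price of Ignoring Customer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calmon, Ciocan and Romero (2021) study a platform whose customers revise their budgets in response to service quality. They show that the myopic policy, which uses neither valuations nor budget dynamics, earns a $1-\gamma$ fraction of the optimal revenue, where $\gamma$ measures the spread of each customer's bang-per-buck ratios. In their model every product has its own supply. We ask what can be achieved without customer data when divisible products consume up to $d$ shared resources, as itineraries do. We keep their regularity assumptions and their fixed customer population. Over $T$ periods, the myopic policy may earn at most a $4/T$ fraction of the optimum, already for $d=2$ and $\gamma=0$. We give a policy based on loyalty credits that knows $T$ and $\gamma$, uses no valuations or budget dynamics, and earns a fraction of order $(1-\gamma)/\ln(2+\min\{T,\ln d\})$. For each fixed $\gamma<1$, no policy with this information has a worst-case guarantee of larger order. The price of ignoring customer data is thus doubly logarithmic in the bundle size. For the original model with bounded customer absences and bounded supply growth, we determine the best guarantee without data or forecasts exactly, and show that the myopic policy attains it.

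**Key words:** Network revenue management; Customer goodwill; Competitive analysis.

## 1. Introduction

Airlines, hotels and advertising platforms sell to the same accounts again and again, and an account that is served poorly tends to bring less business the next time. Calmon, Ciocan and Romero (2021), henceforth CCR, capture this in the *repeated network revenue management* (RNRM) problem. In each period a platform allocates products to customers with budgets. Each customer then revises her budget according to the quality of her allocation.

The revision rules may differ across customers and are hard to estimate. CCR find that, under regularity conditions, the platform can largely ignore them. Maximizing current revenue in every period earns a $1-\gamma$ fraction of the optimum. In particular it is optimal if each customer obtains the same surplus per dollar from all the products she wants, which is the case $\gamma=0$.

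**Products that share resources.** In the CCR model each product draws on its own supply. In the classical applications of network revenue management, a product draws on several: an itinerary needs a seat on each leg, and a hotel stay needs a room on each night. This creates two difficulties.

- A customer who is turned away today may be valuable later, because the customer who displaced her may in turn be displaced on another resource.
- The platform may learn how far a budget can grow only by serving the customer, and one interruption can undo many periods of growth.

This paper asks *how much of the optimal revenue a platform can secure on a network without knowing its customers' valuations or budget dynamics.* We call policies that lack this knowledge *data-agnostic*.

### 1.1. Main Contributions

All results concern divisible products and hold under the two regularity assumptions of CCR, which we restate in Section 3.

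**Failure of the myopic policy.** On a line network with two-leg products, $\gamma=0$, and one concave update function shared by all customers, the myopic policy can earn at most a $4/T$ fraction of the optimum (Proposition 1).

**A doubly logarithmic guarantee.** For a fixed population and products that use at most $d$ resources, we construct a deterministic data-agnostic policy that earns at least a fraction

$$\frac{1-\gamma}{19+12\ln\min\{T+2,\;8+2\ln d\}}$$

of the optimum (Theorem 1). It knows $T$ and $\gamma$, and solves one linear and one convex program per period. Its main component is a loyalty scheme in which customers earn credits when served and spend them at the network's bid prices.

**A matching impossibility result.** For each fixed $\gamma<1$, this order is optimal among all data-agnostic policies, including randomized policies that learn from observed budgets (Theorem 2 and Corollary 1). On general networks, customer data can therefore be worth an unbounded factor even when $\gamma=0$. That factor is at most logarithmic in the horizon.

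**Exact guarantees for the original model.** Suppose that each product has its own supply, that customers return at least every $L$ periods, and that no supply grows by more than a factor $1/\kappa$. Then the myopic policy earns a $\kappa(1-\gamma)/L$ fraction of the optimum. No data-agnostic policy without arrival forecasts guarantees more over all horizons (Theorem 3 and Proposition 2). This sharpens the bounds of CCR for both of their extensions.

## 2. Literature Review

**Customers who remember past service.** The closest work is CCR, whose budget dynamics, quality measure and assumptions we adopt. Earlier, Adelman and Mersereau (2013) studied the allocation of one product among customers whose demand depends on past fill rates. Neither paper treats products that consume several resources. Such products are standard in one-shot network revenue management (Talluri and van Ryzin 1998), where demand does not react to past service.

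**Online packing.** A rationed customer who never returns resembles a discarded item in online packing with free disposal. Exponential resource prices give logarithmic competitive ratios for online packing (Awerbuch et al. 1993, Buchbinder and Naor 2009). Tröbst and Udwani (2024) obtain a ratio of $(1+o(1))\ln d$ for weighted fractional hypergraph matching with free disposal. Chan et al. (2017) show that a factor $\Omega(\log d/\log\log d)$ is unavoidable in packing with free disposal, even for arbitrarily small items.

One half of our policy adapts ideas from these papers. It integrates exponential prices over value levels, as Tröbst and Udwani do, and it uses per-resource densities and record allocations, as Chan et al. do. The nested conflicts in our hard instance are also in the spirit of the lower bounds in this literature. Our ratio of $O(\log\log d)$, however, lies below the barrier of Chan et al. It relies on a feature of RNRM that online packing lacks: a budget that has been knocked back can grow again, so rationing can be made to cost only time.

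**Credits and pacing.** The other half of our policy borrows the idea of granting credit and charging rent from the Landlord caching algorithm (Cao and Irani 1997, Young 2002). Here the rent comes from bid prices, and the credit measures the time invested in a customer. Section 6 takes componentwise maxima of dual solutions, an operation that Conitzer et al. (2022) apply to pacing multipliers in static first-price markets.

## 3. Model

**Network.** There are $T$ periods and finitely many resources, products and customers. Resource $h$ has capacity $s_h>0$ in every period. One unit of product $i$ consumes $a_{hi}\ge0$ units of resource $h$. Each product uses at least one and at most $d$ resources. The CCR model is the case where $(a_{hi})$ is the identity matrix.

**Customers.** Customer $j$ is interested in a nonempty set $A_j$ of products and receives only those. For $i\in A_j$ she pays $p_{ij}>0$ per unit and has valuation $v_{ij}>p_{ij}$. Her budget in period $t$ is $b_{j,t}\in[0,1]$.

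**Control.** Under an allocation $\mathbf x\ge0$, customer $j$ spends $r_j(\mathbf x)=\sum_ip_{ij}x_{ij}$, and the platform earns $R(\mathbf x)=\sum_jr_j(\mathbf x)$. The allocation $\mathbf x_t$ in period $t$ must satisfy

$$\sum_{i,j}a_{hi}x_{ij,t}\le s_h\quad\forall h,\qquad\qquad r_j(\mathbf x_t)\le b_{j,t}\quad\forall j.$$

**Budget dynamics.** The service quality $q_{j,t}$ is customer $j$'s utility $\sum_i(v_{ij}-p_{ij})x_{ij,t}$ divided by the largest utility that any feasible allocation could give her. It equals $1$ if $b_{j,t}=0$. Budgets evolve by

$$b_{j,t+1}=\phi_j(b_{j,t},q_{j,t}),\qquad \phi_j:[0,1]^2\to[0,1].$$

Let $\phi_j^t(b,q)$ be the budget reached from $b$ after $t$ updates at constant quality $q$. The next two assumptions are those of CCR.

**Assumption 1.** *Each $\phi_j$ (i) is nondecreasing in both arguments, (ii) satisfies $\phi_j(b,q)\ge\min\{b,q\}$, and (iii) satisfies $\phi_j^t(b,q)\ge q\,\phi_j^t(b,1)$ for all $t\geq 1$.*

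**Assumption 2.** *For some $\gamma\in[0,1)$ and every $j$, $\min_{i\in A_j}(v_{ij}/p_{ij}-1)\ge(1-\gamma)\max_{i\in A_j}(v_{ij}/p_{ij}-1)$.*

We write $g=1-\gamma$ throughout. Bounding the numerator of $q_{j,t}$ by the smallest ratio and the denominator by the largest gives

$$q_{j,t}\ge g\,r_j(\mathbf x_t)/b_{j,t}\qquad\text{whenever }b_{j,t}>0.\tag{1}$$

Our network examples use updates of the form

$$\phi(b,q)=\min\{G(b),q\},\qquad G\text{ nondecreasing},\quad G(b)\ge b.\tag{2}$$

Such a customer follows a growth plan $G$, but never commits more than the quality she has just received. These updates satisfy Assumption 1. Parts (i) and (ii) are immediate, and induction on $t$ gives $\phi^t(b,q)\ge\min\{\phi^t(b,1),q\}$, which implies (iii).

**Policies.** Let $J^\pi$ be the expected total revenue of policy $\pi$. Let $J^*$ be the supremum of total revenue over all feasible allocation sequences. A policy is *data-agnostic* if it depends only on $T$, $\gamma$, the network, the prices, the budgets observed so far, and its own randomness. The *myopic policy* MY maximizes $R(\mathbf x_t)$ in each period, and is data-agnostic.

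### 3.1. The Myopic Policy on a Line

The following instance is a version of the familiar chain on which greedy preemptive matching fails.

**Proposition 1.** *For every $T$ there is an instance with $d=2$, satisfying Assumptions 1 and 2 with $\gamma=0$, on which $J^{MY}\le(4/T)J^*$.*

*Proof.* Let $0<\delta\le1/(2T)$ and $K=1+2/\delta$. Resource $h\in\{1,\dots,T+1\}$ has capacity $s_h=1-(T+1-h)\delta\in[1/2,1]$. Customer $j\in\{1,\dots,T\}$ wants a single product, which uses one unit of each of resources $j$ and $j+1$ and has price $p_j=s_j$. Her initial budget is $K^{1-j}$, and her update is $\min\{Kb,q\}$.

We claim that under MY, in period $t$, customers $j\le t-2$ have budget $0$, customers $t-1$ and $t$ have budget $1$, and customers $j>t$ have budget $K^{t-j}$. This holds for $t=1$. Suppose it holds for $t$.

Customers $t-1$ and $t$ share resource $t$. Together they pay at most $p_ts_t$, with equality only if customer $t$ takes the whole resource. Customers $j>t$ can afford at most $2/(K-1)=\delta$ units in total, so they can all be served in full alongside customer $t$. This is therefore the unique myopic allocation. It gives quality $0$ to customer $t-1$ and quality $1$ to customers $j\ge t$, which proves the claim. Hence $J^{MY}\le T(1+\delta)$.

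The odd-numbered customers use disjoint resources, so all of them can receive quality $1$ in every period. Doing so earns at least $(1-T\delta)^2\sum_t\lceil t/2\rceil\ge(1-T\delta)^2\,T(T+1)/4$. The result follows for small $\delta$. □

## 4. A Parametric Guarantee Without Customer Data

This section defines the *loyalty policy* and proves our main result.

**Theorem 1.** *Under Assumptions 1 and 2, the loyalty policy is data-agnostic, and its revenue $J$ satisfies*

$$J\ \ge\ \frac{(1-\gamma)\,J^*}{19+12\ln\min\{T+2,\;8+2\ln d\}}.$$

The policy splits capacity between two plans. The *record plan* limits the value of the customers whose growth is ever interrupted. The *credit plan* limits the time that these customers lose. Lemmas 1–4 below are proved in Appendix EC.1.

### 4.1. Combining Two Plans

Define reduced capacities $\hat s_h=gs_h/2$, capped budgets $c_{j,t}=\min\{b_{j,t},g\}$, and

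$$\hat{\mathbf X}_t=\Big\{\mathbf y\ge0:\ \sum_{i,j}a_{hi}y_{ij}\le\hat s_h\ \ \forall h,\quad r_j(\mathbf y)\le c_{j,t}\ \ \forall j\Big\}.$$

In period $t$ the policy computes a record plan $\mathbf y^R_t\in\hat{\mathbf X}_t$ and a credit plan $\mathbf y^C_t\in\hat{\mathbf X}_t$. It gives each customer her part of $(\mathbf y^R_t+\mathbf y^C_t)/g$, scaled down to her budget if it costs more. The resulting allocation $\mathbf x_t$ is feasible.

A plan $\mathbf y_t$ *fills* customer $j$ if $r_j(\mathbf y_t)=c_{j,t}$. We measure her progress against the reference path

$$\beta_{j,1}=c_{j,1},\qquad\beta_{j,t+1}=\Gamma_j(\beta_{j,t}),\qquad\text{where }\Gamma_j(c)=\min\{g,\phi_j(c,g)\}.$$

This path is used only in the analysis.

**Lemma 1.** *Let $\mathbf y_t$ be either plan.*

*(i) Both $r_j(\mathbf x_t)$ and $c_{j,t+1}$ are at least $r_j(\mathbf y_t)$. In particular, $\mathbf y_t\in\hat{\mathbf X}_{t+1}$.*

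*(ii) If $\mathbf y_t$ fills $j$, then $c_{j,t+1}\ge\Gamma_j(c_{j,t})$.*

*(iii) Under any policy, the budget of customer $j$ in period $t$ is at most $\beta_{j,t}/g$.*

Both plans generate bid prices. For a vector $\boldsymbol\lambda\ge0$ of resource prices, let

$$|\boldsymbol\lambda|=\sum_h\hat s_h\lambda_h,\qquad\pi_j(\boldsymbol\lambda)=\min_{i\in A_j}\frac{\sum_ha_{hi}\lambda_h}{p_{ij}}.$$

Thus $\pi_j(\boldsymbol\lambda)$ is the least resource cost of earning one dollar from customer $j$. Every allocation $\mathbf x$ that respects the original capacities satisfies

$$g\sum_j\pi_j(\boldsymbol\lambda)\,r_j(\mathbf x)\le g\sum_hs_h\lambda_h=2|\boldsymbol\lambda|.\tag{3}$$

### 4.2. The Record Plan

Let $\alpha=2+2\ln d$ and $\psi(f)=(e^{\alpha f}-1)/(\alpha^2d)$. For $\mathbf Y=(Y_{ij})\ge0$ define

$$f_h(w;\mathbf Y)=\frac1{\hat s_h}\sum_{(i,j):\,p_{ij}\ge wa_{hi}}a_{hi}Y_{ij},\qquad\eta_h(\mathbf Y)=\int_0^\infty\psi\big(f_h(w;\mathbf Y)\big)\,dw,\qquad\Psi(\mathbf Y)=|\boldsymbol\eta(\mathbf Y)|.$$

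Here $f_h(w;\mathbf Y)$ is the load on resource $h$ from sales that pay at least $w$ per unit of that resource. The integrand is a step function with bounded support. So $\Psi$ is smooth, convex and nondecreasing, and $\Psi(\mathbf 0)=0$.

Starting from $\mathbf Y_0=\mathbf 0$, let $(\mathbf y^R_t,\mathbf Y_t)$ solve

$$\max\big\{R(\mathbf y)-\Psi(\mathbf Y):\ \mathbf y\in\hat{\mathbf X}_t,\ \ \mathbf Y\ge\mathbf y,\ \ \mathbf Y\ge\mathbf Y_{t-1}\big\}.\tag{4}$$

We may take $\mathbf Y_t=\max\{\mathbf Y_{t-1},\mathbf y_t^R\}$ componentwise, so an optimum exists. The plan is myopic except for a charge on sales above their previous records.

Let $S_t$ be the set of customers whom the record plan fails to fill in at least one of the periods $1,\dots,t$, and let $\Psi_t=\Psi(\mathbf Y_t)$. For $t\le0$ put $S_t=\emptyset$ and $\Psi_t=0$. Finally, let $C=6+2\ln d$.

**Lemma 2.** *The sequence $\Psi_t$ is nondecreasing, and $\Psi_t\le R(\mathbf x_t)$ for $1\le t\le T$. Every allocation $\mathbf x$ that respects the original capacities satisfies $g\sum_{j\in S_t}r_j(\mathbf x)\le2C\,\Psi_t$.*

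By Lemma 1, each customer outside $S_t$ pays at least $\beta_{j,t}$ in period $t$. Lemma 2 therefore already yields $gJ^*\le(13+4\ln d)J$. This is the better bound for small $d$; for two-leg products it gives $J\ge(1-\gamma)J^*/16$. The credit plan removes one more logarithm.

### 4.3. The Credit Plan

Each customer holds one *token* for every period so far. Her token $\tau$ has a fixed *size* $c_{j,\tau}$ and a *balance* $w_{j,\tau}\ge0$. In period $t$ the platform takes three steps.

1. **Issue.** Each customer receives token $t$. Its balance is $T$ if $t=1$, and $1$ otherwise.
2. **Allocate.** The plan $\mathbf y_t^C$ maximizes $\sum_jV_{j,t}(r_j(\mathbf y))$ over $\hat{\mathbf X}_t$, where
$$V_{j,t}(z)=\sum_{\tau\le t}w_{j,\tau}\min\{z,c_{j,\tau}\}.$$
This is a linear program. Let $\boldsymbol\lambda_t$ be optimal dual prices for its capacity constraints.
3. **Charge.** The amount $\pi_j(\boldsymbol\lambda_t)$ is deducted from customer $j$'s balances, newest token first. If all her balances reach zero, the rest is waived.

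Credits are internal bookkeeping and do not affect payments. A token is *live* while its balance is positive. The first token has a large balance because a budget that falls below its initial level may never recover.

**Lemma 3.** *(i) If token $\tau$ of customer $j$ is live at the end of period $t$, then $c_{j,\tau}\le r_j(\mathbf y^C_t)$. (ii) $\sum_{t=1}^T|\boldsymbol\lambda_t|\le2J$.*

Part (i) says that a live token protects the budget level at which it was issued. As a result, each exhausted token costs the customer at most two periods of progress. To state this, say that customer $j$ is *covered through* $u$ if

$$\sum_{t=1}^Tr_j(\mathbf x_t)\ \ge\ \sum_{1\le t\le u}\beta_{j,t}.$$

**Lemma 4.** *Let $1\le t_0\le t\le T$, and suppose that $t_0=1$ or $j\notin S_{t_0}$. Suppose also that, at the end of period $t$, customer $j$'s token $t_0$ is live and at most $N$ of her tokens $t_0,\dots,t$ are not. Then $j$ is covered through $t-2N$.*

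### 4.4. Proof of Theorem 1

A customer delayed by $k$ periods misses only the last $k$ terms of her reference path. The credit plan bounds the per-period value of such customers by $O(J/k)$, and summing over $k$ gives a factor $\log T$. The record plan lets us disregard charges made more than about $Ck$ periods before the end. This shortens the harmonic sum to $\log C$.

*Proof.* Fix any feasible allocation sequence $\mathbf x^*_1,\dots,\mathbf x^*_T$. Let $D_u$ be the set of customers not covered through $u$. The periods through which a given customer is covered form an initial segment, so Lemma 1(iii) gives

$$g\sum_{u=1}^T\sum_{j\notin D_u}r_j(\mathbf x^*_u)\le J.\tag{5}$$

Let $M=\min\{T+1,\lceil C\rceil\}$. Fix $u\in\{1,\dots,T\}$, put $k=\lceil(T+1-u)/3\rceil$, and define

$$I_k=\{\tau\in\{1,\dots,T\}:\ k\le T+1-\tau<(M+1)k\}.$$

This interval ends at $t=T+1-k$. We claim that

$$D_u\ \subseteq\ S_{T+1-Mk}\ \cup\ \Big\{j:\sum_{\tau\in I_k}\pi_j(\boldsymbol\lambda_\tau)\ge k\Big\}.\tag{6}$$

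Let $j$ belong to neither set on the right. Every token starts with balance at least $1$. So at most $k-1$ of her tokens issued in $I_k$ are exhausted by the end of period $t$. There are two cases.

(a) If $1\in I_k$, her first token is still live, because its initial balance was $T\ge k$. Take $t_0=1$.

(b) If $1\notin I_k$, the first $k$ periods of $I_k$ end at $T+1-Mk$. One of their tokens is still live. Take its period as $t_0$, and note that $j\notin S_{t_0}$.

In both cases Lemma 4 shows that $j$ is covered through $t-2(k-1)=T+3-3k\ge u$. This proves (6).

Applying Lemma 2 to the first set in (6), and inequality (3) to the second, we obtain

$$g\sum_{j\in D_u}r_j(\mathbf x^*_u)\le2C\,\Psi_{T+1-Mk}+\frac2k\sum_{\tau\in I_k}|\boldsymbol\lambda_\tau|.$$

Each $k$ arises from at most three values of $u$. Summing over $u$ and adding (5) gives

$$g\sum_{u=1}^TR(\mathbf x^*_u)\le J+6C\sum_{k\ge1}\Psi_{T+1-Mk}+6\sum_{\tau=1}^T|\boldsymbol\lambda_\tau|\sum_{k:\,\tau\in I_k}\frac1k.$$

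If $M=T+1$, the middle term vanishes. Otherwise $M\ge C$, and Lemma 2 gives $M\sum_k\Psi_{T+1-Mk}\le\sum_t\Psi_t\le J$. So the middle term is at most $6J$.

In the last term, $k$ ranges over the integers in $(n/(M+1),\,n]$, where $n=T+1-\tau$. The inner sum is therefore at most $1+\ln(M+1)$. By Lemma 3(ii), the right side is at most $(19+12\ln(M+1))J$. Since $M+1\le\min\{T+2,\,8+2\ln d\}$, the theorem follows. □

## 5. Instances Where Every Data-Agnostic Policy Loses

The harmonic sum in the preceding proof reflects a real loss. We construct instances in which delays of each length $2,4,\dots,2^\ell$ cost the platform the same amount.

**Theorem 2.** *Let $\ell\ge1$ be an integer with $2^{\ell+1}\le\min\{T,\sqrt{\ln d}\}$. For every data-agnostic policy $\pi$ there is an instance with horizon $T$ and at most $d$ resources per product, satisfying Assumptions 1 and 2 with $\gamma=0$, on which $J^\pi\le(16/\ell)J^*$. This holds even if $\pi$ is told the valuations.*

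**Example 1.** Let $n=2^\ell$, $\zeta=1/(4n)$ and $B=128n^4$.

*Stages.* There are $\ell$ tracks. Track $k$ divides periods $T-2n+1,\dots,T-n$ into $2^{\ell-k}$ consecutive *stages* of length $2^k$. There are $n-1$ stages in total. Let $t_v$ be the first period of stage $v$.

*Network.* There is a resource of capacity $1$ for every vector $\omega$ that assigns to each stage $v$ a label $\omega_v\in\{1,\dots,B\}$. Stage $v$ has a customer for every pair $(\xi,y)$, where $\xi$ assigns labels to the earlier stages of the same track and $y\in\{1,\dots,B\}$. Her only product has price $1$ and valuation $2$. It uses one unit of every resource $\omega$ that agrees with $\xi$ and has $\omega_v\ne y$. Let $m$ be the number of customers, and put $\delta=\zeta/(mT)$.

*Growth plans.* For a stage $v$ on track $k$, choose levels $0<\beta_{v,1}<\dots<\beta_{v,T-2^k+1}=1$ with

$$\beta_{v,t}\le\delta\ \text{ for }t<t_v,\qquad\beta_{v,t_v}=\zeta,\qquad\beta_{v,T-2^k}\le2\zeta.$$

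Let $G_v(b)$ be the smallest level strictly above $b$, with $G_v(1)=1$. The customers of stage $v$ start with budget $\beta_{v,1}$.

*Hidden data.* Draw a label vector $\sigma$ uniformly at random. A customer $(\xi,y)$ of stage $v$ is *active* if $\xi$ agrees with $\sigma$, and *dormant* otherwise. All updates have the form (2). Active customers have growth plan $G_v$, and dormant customers have growth plan $\max\{b,\min\{G_v(b),\delta\}\}$. The active customer with $y=\sigma_v$ is the *key* customer of stage $v$. The other active customers are *decoys*.

The key customers of a track use disjoint resources, whereas all decoys compete for one resource. During a stage, the platform cannot tell the key customer from the decoys, and can keep only a few of them growing. A key customer on track $k$ therefore usually falls $2^k$ periods behind, and the horizon ends before her budget jumps to $1$. Appendix EC.2 gives the proof.

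An instance with $\gamma=0$ satisfies Assumption 2 for every $\gamma$. Also $\ln\min\{T,\sqrt{\ln d}\}\ge\frac12\ln\min\{T,\ln d\}$ for $d\ge3$. Theorems 1 and 2 thus answer our question.

**Corollary 1.** *Fix $\gamma\in[0,1)$. Over instances satisfying Assumptions 1 and 2 with horizon $T$ and at most $d$ resources per product, the best worst-case ratio $J^\pi/J^*$ of a data-agnostic policy is*

$$\Theta\!\left(\frac1{\ln(2+\min\{T,\ln d\})}\right).$$

## 6. Extension: Uncertain Arrivals and Supply

We now ask the same question for the two extensions considered by CCR. Each product again has its own supply, but this supply $s_{i,t}>0$ may vary. Only the customers in a set $P_t$ are present in period $t$, and absent customers keep their budgets. Quality is measured against the current supply, so (1) still holds. The benchmark $J^*$ knows all arrivals and supplies in advance.

**Assumption 3.** *Once a customer has appeared, she is never absent for $L$ consecutive periods. For some $\kappa\in(0,1]$, we have $s_{i,\tau}\ge\kappa s_{i,t}$ for all $i$ and all $\tau\le t$.*

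**Theorem 3.** *Suppose that each product has its own supply. Under Assumptions 1–3, and for any tie-breaking,*

$$J^{MY}\ge\frac{\kappa(1-\gamma)}{L}\,J^*.$$

**Proposition 2.** *Fix $\gamma$, $\kappa$ and $L$. In the setting of Theorem 3, no data-agnostic policy that first sees $P_t$ in period $t$ guarantees a larger fraction over all horizons. This holds even if it is told the valuations and all supplies.*

Both results are proved in Appendix EC.3. CCR treat the two kinds of uncertainty separately and assume $\gamma=0$. For long horizons, the guarantees compare as follows.

| Setting ($\gamma=0$) | CCR | Theorem 3 |
|---|---|---|
| Absences, one product | $1/(L+1)$ | $1/L$ |
| Absences, many products | $1/(L+1/\bar\alpha)$, where $\bar\alpha=\min_{j,b}\phi_j(b,1)$ | $1/L$ |
| Supply within $(1\pm\epsilon)\bar s_i$ | $(1-\epsilon)^4$, for a scaled myopic policy | $(1-\epsilon)/(1+\epsilon)$ |

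Assumption 3 restricts only the growth of supply. So if $\gamma=0$ and $L=1$, the myopic policy remains optimal when supplies shrink arbitrarily and customers join late.

## 7. Conclusions

When each product has its own supply, the myopic policy has the best worst-case guarantee available without customer data or forecasts. When products share resources, it can lose a factor proportional to the horizon. Loyalty credits and record prices reduce this loss to the order $\ln(2+\min\{T,\ln d\})$, which is optimal for each fixed $\gamma$.

We have not optimized the constants, and we do not determine the joint dependence on $\gamma$ and $d$. The instances behind Theorem 2 are very large and use general updates of the form (2). It remains open whether exponentially smoothed budgets admit a constant data-agnostic guarantee on every network.

# E-Companion

## EC.1. Proofs for Section 4

*Proof of Lemma 1.* Drop the index $j$, and write $z=r(\mathbf y_t)\le\min\{b_t,g\}$. By construction, $r(\mathbf x_t)\ge\min\{b_t,z/g\}\ge z$.

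(i) We may assume $b_t>0$. By (1), $q_t\ge\min\{g,z/b_t\}\ge z$. Assumption 1(ii) gives $b_{t+1}\ge z$, and hence $c_{t+1}\ge z$.

(ii) If $z=c_t$, then $z/g\ge b_t$. The customer spends her whole budget, so $q_t\ge g$. Hence $b_{t+1}\ge\phi(c_t,g)$.

(iii) We show by induction that $\beta_t\ge\min\{g,\phi^{t-1}(b_1,g)\}$. This holds for $t=1$. If $\beta_t=g$, then $\beta_{t+1}=g$ by Assumption 1(ii). Otherwise $\beta_t\ge\phi^{t-1}(b_1,g)$, and monotonicity gives the claim for $t+1$. Assumption 1(iii) now yields $\beta_t\ge g\,\phi^{t-1}(b_1,1)$. By monotonicity, no policy produces a budget above $\phi^{t-1}(b_1,1)$ in period $t$. □

*Proof of Lemma 2.* The vectors $\mathbf Y_t$ are nondecreasing, and hence so are $\boldsymbol\eta(\mathbf Y_t)$ and $\Psi_t$. The pair $(\mathbf 0,\mathbf 0)$ is feasible in (4) for $t=1$. By Lemma 1(i), each optimal pair remains feasible in the next period. The optimal value is therefore always nonnegative, so $\Psi_t\le R(\mathbf y^R_t)\le R(\mathbf x_t)$.

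Fix $t$, and evaluate $f_h$, $\eta_h$ and $\Psi$ at $\mathbf Y_t$. Problem (4) has a smooth concave objective and linear constraints, so it has Karush–Kuhn–Tucker multipliers. Let $\nu_h,\mu_j,\chi_{ij}\ge0$ be those of the capacities, the capped budgets, and the constraints $Y_{ij}\ge y_{ij}$. They satisfy

$$p_{ij}\le\sum_ha_{hi}\nu_h+\mu_jp_{ij}+\chi_{ij},\qquad\chi_{ij}\le\frac{\partial\Psi}{\partial Y_{ij}},\tag{EC.1}$$

with equality in the first relation whenever $y^R_{ij,t}>0$.

We first show that $\nu_h\le\eta_h$. Suppose $\nu_h>0$. Then $\mathbf y_t^R$ uses all of $\hat s_h$, and every pair $(i,j)$ in its support has $p_{ij}\ge a_{hi}\nu_h$. Hence $f_h(w)\ge1$ for $w\le\nu_h$, and $\eta_h\ge\psi(1)\nu_h$. Moreover $\alpha^2=4(1+\ln d)^2\le16d/e<6d$. So $1+\alpha^2d<e^2d^2=e^\alpha$, which means $\psi(1)>1$.

Next, $\psi'=\alpha\psi+1/(\alpha d)$, and product $i$ uses at most $d$ resources. Therefore

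$$\frac{\partial\Psi}{\partial Y_{ij}}=\sum_{h:\,a_{hi}>0}a_{hi}\int_0^{p_{ij}/a_{hi}}\psi'(f_h(w))\,dw\le\alpha\sum_ha_{hi}\eta_h+\frac{p_{ij}}\alpha.$$

If the record plan does not fill $j$ in period $t$, then $\mu_j=0$. In that case (EC.1) gives $(1-1/\alpha)p_{ij}\le(\alpha+1)\sum_ha_{hi}\eta_h$ for every $i\in A_j$. Since $\alpha\ge2$,

$$\pi_j(\boldsymbol\eta(\mathbf Y_t))\ge\frac{\alpha-1}{\alpha(\alpha+1)}\ge\frac1{\alpha+4}=\frac1C.$$

These prices never decrease, so the bound holds for every $j\in S_t$. Applying (3) with $\boldsymbol\lambda=\boldsymbol\eta(\mathbf Y_t)$ completes the proof. □

*Proof of Lemma 3.* Write $z_{j,t}=r_j(\mathbf y^C_t)$ and $\pi_{j,t}=\pi_j(\boldsymbol\lambda_t)$. By duality, $\mathbf y^C_t$ maximizes

$$\sum_jV_{j,t}(r_j(\mathbf y))-\sum_{h,i,j}\lambda_{h,t}a_{hi}y_{ij}$$

subject only to nonnegativity and the capped budgets. The least resource cost of a spend $z$ by customer $j$ is $\pi_{j,t}z$, so her planned bundle costs exactly $\pi_{j,t}z_{j,t}$. Together with complementary slackness, this gives

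$$z_{j,t}\in\arg\max_{0\le z\le c_{j,t}}\{V_{j,t}(z)-\pi_{j,t}z\},\qquad\sum_j\pi_{j,t}z_{j,t}=|\boldsymbol\lambda_t|.\tag{EC.2}$$

(i) We use induction on $t$. Suppose token $\tau$ is live before the charge in period $t$. The induction hypothesis and Lemma 1(i) give

$$c_{j,\tau}\le z_{j,\tau'-1}\le c_{j,\tau'}\qquad\text{for }\tau<\tau'\le t.\tag{EC.3}$$

Now suppose that token $\tau$ survives the charge although $c_{j,\tau}>z_{j,t}$. Charges fall on the newest tokens first. So before the charge, tokens $\tau,\dots,t$ had total balance greater than $\pi_{j,t}$. By (EC.3), all of them have size greater than $z_{j,t}$. Hence $z_{j,t}<c_{j,t}$, and the right derivative of $V_{j,t}$ at $z_{j,t}$ exceeds $\pi_{j,t}$. This contradicts (EC.2).

(ii) Let $W_{j,t}=\sum_\tau w_{j,\tau}c_{j,\tau}$, evaluated at the end of period $t$. Let $W_t=\sum_jW_{j,t}$ and $W_0=0$. We claim that

$$V_{j,t}(z_{j,t})-\pi_{j,t}z_{j,t}\ge W_{j,t}.\tag{EC.4}$$

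If no token of $j$ survives, compare with $z=0$ in (EC.2). Otherwise let $z'\le c_{j,t}$ be the size of her newest surviving token. The charge was paid in full. By (EC.3), it was paid from tokens of size at least $z'$, and all surviving tokens have size at most $z'$. Hence $V_{j,t}(z')=W_{j,t}+\pi_{j,t}z'$, and (EC.4) follows from (EC.2).

Write $R_t^C=R(\mathbf y^C_t)$. The optimal objective value is $TR^C_1$ in period $1$. It is at most $W_{t-1}+R^C_t$ in period $t\ge2$. Summing (EC.4) over $j$ and $t$, and using (EC.2), we get

$$\sum_{t=1}^T|\boldsymbol\lambda_t|+W_T\le TR^C_1+\sum_{t=2}^TR^C_t.$$

For $t\ge2$, the plan $\mathbf y^C_{t-1}$ is feasible in period $t$. By (i), its objective value there is $W_{t-1}+R^C_{t-1}$. Hence $R^C_t\ge R^C_{t-1}$. It follows that $TR^C_1\le\sum_tR^C_t\le J$, which proves (ii). □

*Proof of Lemma 4.* In this proof, "live" means live at the end of period $t$. A live token was also live at the end of its own period. By Lemma 3(i), the credit plan filled $j$ in that period.

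Under either hypothesis on $t_0$, therefore, some plan fills $j$ in each of the periods $1,\dots,t_0$. Lemma 1 gives $r_j(\mathbf x_\tau)\ge c_{j,\tau}\ge\beta_{j,\tau}$ for all $\tau\le t_0$.

Call $\tau\in\{t_0+1,\dots,t\}$ *good* if tokens $\tau-1$ and $\tau$ are both live. At least $t-t_0-2N$ periods are good. List them as $\tau_1<\tau_2<\cdots$, and put $\tau_0=t_0$. By Lemma 1(ii) and (EC.3),

$$c_{j,\tau_n}\ge\Gamma_j(c_{j,\tau_n-1})\ge\Gamma_j(c_{j,\tau_{n-1}}).$$

Induction gives $r_j(\mathbf x_{\tau_n})\ge c_{j,\tau_n}\ge\beta_{j,t_0+n}$. Adding her payments in periods $1,\dots,t_0$ and in the good periods proves the lemma. □

## EC.2. Proof for Section 5

*Proof of Theorem 2.* Consider Example 1. Since $n\ge2$, we have $n\ln B\le4n^2\le\ln d$, so there are at most $d$ resources. Assumption 1 holds by (2). Assumption 2 holds with $\gamma=0$, because each customer has one product. A customer with budget $b>0$ who spends $r$ receives quality $r/b$. Only the update functions depend on $\sigma$.

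*Part 1: $J^*\ge\ell n/4$ for every $\sigma$.* Serve only the key customers. A key customer on track $k$ spends her whole budget in each period up to $T-2^k$, after which her budget is $1$. She then receives $1/2$ unit in each period of $(T-2^k,\,T-2^{k-1}]$. Her quality in these periods is at least $1/2$, so her budget stays at least $1/2$.

Allocations of the first kind total at most $2\zeta n=1/2$ per period. Allocations of the second kind involve one track at a time. If stage $v$ precedes stage $v'$ on a track, the key customer of $v$ uses only resources with $\omega_v\ne\sigma_v$, and that of $v'$ only resources with $\omega_v=\sigma_v$. The sequence is therefore feasible. Each track earns at least $2^{\ell-k}\cdot2^{k-1}/2=n/4$.

*Part 2: a key customer is usually missed.* Call the key customer of stage $v$ *missed* if she spends less than $\zeta^2$ in every period of that stage.

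Fix the randomness of $\pi$ and all coordinates of $\sigma$ except $\sigma_v$. This fixes the $B$ active customers of stage $v$. The value of $\sigma_v$ affects only the update functions in later stages $v'$ of the same track. Before period $t_{v'}$, the budgets of those customers are at most $\beta_{v',t}\le\delta$, and any given allocations produce the same budgets under either growth plan. So the allocations of $\pi$ through the end of stage $v$ do not depend on $\sigma_v$.

For each label $y$, some resource is used by all active customers of stage $v$ except the one labeled $y$. Adding these $B$ capacity constraints shows that the active customers of the stage spend at most $B/(B-1)\le2$ per period. The stage has at most $n$ periods, so at most $2n/\zeta^2=32n^3$ of them spend $\zeta^2$ or more in one of its periods. The key customer is therefore missed with probability at least $1-32n^3/B$.

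*Part 3: a missed customer stays small.* Let her stage $v$ lie on track $k$. Her budget is at most $\zeta$ up to period $t_v$. During the stage, a budget below $\zeta$ moves to at most $\zeta$, by the definition of $G_v$. A budget equal to $\zeta$ moves to at most her quality, which is less than $\zeta$. Her budget in period $t_v+2^k$ is thus at most $\beta_{v,t_v}$. In every later period $t$, it is at most $\beta_{v,t-2^k}\le2\zeta$.

*Part 4: total revenue.* We bound four contributions.

- Dormant customers, and all customers in the first $T-2n$ periods, pay at most $mT\delta=\zeta$ in total.
- In the last $2n$ periods, decoys pay at most $2n$, since all of them use resource $\sigma$.
- In the same periods, missed key customers pay at most $n\cdot2n\cdot2\zeta=n$.
- In the same periods, the other key customers pay at most $n\cdot2n\cdot32n^3/B=n/2$ in expectation.

The average of $J^\pi$ over $\sigma$ is therefore at most $4n$. For some $\sigma$ we have $J^\pi\le4n\le(16/\ell)J^*$. □

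## EC.3. Proofs for Section 6

*Proof of Theorem 3.* Let $\mathbf x_t$ and $b_{j,t}$ denote the myopic allocations and budgets. Choose optimal dual variables $\lambda_{i,t}$ for the supplies and $\mu_{j,t}$ for the budgets. We may take $\mu_{j,t}\le1$, and we write $\theta_{j,t}=1-\mu_{j,t}$. Duality gives four facts.

(a) For $j\in P_t$ and $i\in A_j$, we have $\lambda_{i,t}\ge\theta_{j,t}p_{ij}$, with equality if $x_{ij,t}>0$.

(b) A product with $\lambda_{i,t}>0$ sells out.

(c) A customer with $\theta_{j,t}<1$ spends her whole budget, so her quality is at least $g$.

(d) $R(\mathbf x_t)=\sum_is_{i,t}\lambda_{i,t}+\sum_{j\in P_t}b_{j,t}(1-\theta_{j,t})$.

Fix $t$ and let $I=\{\max\{1,t-L+1\},\dots,t\}$. Sums over $j$ run over the customers who have appeared by period $t$. Each of them is present at some time in $I$. Let $\hat b_j$ and $\hat\theta_j$ be the values at her last visit in $I$, and define

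$$\hat\lambda_i=\max_{\tau\in I}\lambda_{i,\tau},\qquad\Lambda_i=\max_{\tau\le t}\lambda_{i,\tau},\qquad\Theta_j=\max_{\tau\le t:\,j\in P_\tau}\theta_{j,\tau}.$$

By (a), $\Lambda_i\ge\Theta_jp_{ij}$ and $\hat\lambda_i\ge\hat\theta_jp_{ij}$.

*Step 1: an upper bound on any policy.* Let $\mathbf x^*_t$ and $b^*_{j,t}$ belong to any feasible sequence. The pair $(\boldsymbol\Lambda,\mathbf 1-\boldsymbol\Theta)$ is dual feasible in period $t$. If $j\in P_t$ and $\Theta_j<1$, then by (c) she has always received quality at least $g$. Assumption 1(i) and (iii) then give $\hat b_j\ge g\,b^*_{j,t}$. By weak duality,

$$gR(\mathbf x^*_t)\le g\sum_is_{i,t}\Lambda_i+\sum_j\hat b_j(1-\Theta_j).\tag{EC.5}$$

*Step 2: old record prices are backed by current budgets.* Let $O=\{i:\Lambda_i>\hat\lambda_i\}$. For $i\in O$, let $\tau_i$ be the last period $\tau\le t$ with $\lambda_{i,\tau}=\Lambda_i$. This period precedes $I$.

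Suppose $x_{ij,\tau_i}>0$. Then $\theta_{j,\tau_i}p_{ij}=\Lambda_i\ge\Theta_jp_{ij}$, so $\theta_{j,\tau_i}=\Theta_j$. At each later visit $\tau\le t$ we have $\theta_{j,\tau}p_{ij}\le\lambda_{i,\tau}<\Lambda_i$, so $\theta_{j,\tau}<\Theta_j\le1$. Thus $\tau_i$ is the last visit at which $j$ attains $\Theta_j$, and this does not depend on $i$.

It follows that $z_j=\sum_{i\in O}p_{ij}x_{ij,\tau_i}$ is at most what $j$ spent at a single visit. By (1) and Assumption 1(ii), her budget after that visit is at least $gz_j$. By (c), all her later visits up to $t$ have quality at least $g\ge gz_j$. Hence $\hat b_j\ge gz_j$. Using Assumption 3 and (b),

$$\kappa g\sum_is_{i,t}(\Lambda_i-\hat\lambda_i)\le g\sum_{i\in O}\sum_jx_{ij,\tau_i}(\Lambda_i-\hat\lambda_i)\le g\sum_jz_j(\Theta_j-\hat\theta_j)\le\sum_j\hat b_j(\Theta_j-\hat\theta_j).\tag{EC.6}$$

*Step 3: summation.* Combining (EC.5) and (EC.6) gives

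$$\kappa gR(\mathbf x^*_t)\le\kappa\sum_is_{i,t}\hat\lambda_i+\sum_j\hat b_j(1-\hat\theta_j)\le\sum_{\tau\in I}R(\mathbf x_\tau).$$

The last inequality follows from (d) and $\kappa s_{i,t}\le s_{i,\tau}$. Each period lies in at most $L$ of the intervals $I$, so summing over $t$ proves the theorem. □

*Proof of Proposition 2.* There are two products, both priced at $1$. The ordinary product has valuation $1+g$, and its supply is $\kappa n$ in period $1$ and $n$ afterwards. The premium product has valuation $2$ and supply $1$.

There are $m$ customers, all with initial budget $1$. A uniformly random set of $n$ *key* customers have update $\min\{b,q/(\kappa g)\}$, and the others have update $\min\{b,q\}$. Everyone is present when $t\equiv1\pmod L$, and only the key customers are present otherwise. Assumptions 1–3 hold.

Give each key customer $\kappa$ ordinary units in period $1$, and one ordinary unit in every later period. Their budgets remain $1$, so $J^*\ge(T-1)n$.

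Under a policy $\pi$ as in the statement, the first-period qualities are independent of the key set. They sum to at most $Q=\kappa gn+1$. Budgets never increase. From period $2$ on, the other customers therefore hold at most $Q$ in total. The key customers hold at most $nQ/(m\kappa g)$ in expectation, which is at most $1$ for large $m$. For some key set, then,

$$J^\pi\le(n+1)+\lceil T/L\rceil\,Q+T.$$

Letting $n\to\infty$ and then $T\to\infty$, the resulting upper bound on $J^\pi/J^*$ tends to $\kappa g/L$. □
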